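# Undecidability of the Stabilizable Dimension of Undirected Networks with Unbounded Agent Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the state space of an undirected network can be stabilized when only its topology is given. The network is a linear time-invariant system with a symmetric state matrix. Each agent has $d$ states, and each link carries an independent $d\times d$ weight. For fixed $d$, the maximum dimension of the stabilizable subspace is computable. We prove that, when $d$ is unrestricted, no algorithm approximates the least number of unstabilizable modes, divided by $d$, within any constant factor. It is also undecidable whether the known independent-set bound on the stabilizable dimension is attained for some $d$, even for connected networks of maximum degree three. Both results hold for networks without inputs or self-loops. Finally, for unrestricted $d$, no algorithm selects an actuator to disable, or to add, whose effect is within a constant factor of the best one. The proofs reduce from quantum 3-coloring and use $\mathrm{MIP}^*=\mathrm{RE}$.

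## I. Introduction

The interconnection pattern of a networked system is usually known far more accurately than its parameters. Structural system theory therefore seeks to read control properties from the pattern alone, and it has reduced many of them to reachability and matching problems [2], [3].

Li, Chen, Pequito, Pappas and Preciado [1] carried out this program for the stabilizability of undirected networks. To measure what an attack leaves of a network, they introduced the maximum dimension of the stabilizable subspace, denoted m-dim. They determined the contribution of the input-reachable part. For the remaining part, they gave a lower bound in terms of disjoint cycles and an upper bound in terms of independent sets. An exact characterization was left open, although their attack and recovery problems have m-dim as the objective.

Without inputs and self-loops, the question is equivalent to optimizing Cvetković's inertia bound [6] over all weights. The independent-set bound is not always attained [7], and the gap can be very large [8]–[10]. These results exclude particular formulas, but they leave open that another graph invariant gives the answer. Such an invariant would be expected to cover agents with several states as well [4], [5], because term ranks and independence numbers are simply multiplied by the agent dimension.

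We show that no computable invariant of this kind exists. The contributions are three-fold. First, we construct networks whose near-optimal weights, in any agent dimension, yield an approximate quantum 3-coloring of a prescribed graph. Second, we deduce that, for unrestricted agent dimension, the normalized number of unstabilizable modes cannot be approximated by any algorithm, and that attainability of the upper bound of [1] is undecidable. Third, we obtain corresponding impossibility results for attack and recovery.

The undecidability comes from $\mathrm{MIP}^*=\mathrm{RE}$ [12], in the form for 3-coloring due to Ji [13] and Harris [14], [15]; see also [16]. Wocjan, Elphick and Abiad [11] used quantum strategies to show that every weighting of a graph has many nonnegative eigenvalues. Here we extract a quantum strategy from a weighting that has few. Undecidability is known for switched and nonlinear systems [17], and for subspace arrangements of unbounded block size [18]. The latter result encodes equations by exact rank conditions. Our difficulty is that having many stable modes is an open condition on independent weights, so it enforces no equation.

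Section II states the problems and Section III collects the tools. Sections IV and V contain the results, which are proved in the Appendix. Section VI gives examples, and Section VII concludes.

## II. Problem Formulations

We use the model of [1],
$$\dot x=Ax+Bu,\qquad A=A^\top .$$
A *structural pair* consists of a symmetric pattern $\bar A\in\{0,\star\}^{n\times n}$ and a pattern $\bar B\in\{0,\star\}^{n\times m}$. A *realization* assigns real values, possibly zero, to the $\star$-entries, subject only to $A=A^\top$. Its *stabilizable subspace* consists of the initial states that some input drives asymptotically to the origin. The largest dimension of this subspace over all realizations is $\text{m-dim}(\bar A,\bar B)$.

**Definition 1 (Expansion).** For $d\ge1$, the pair $(\bar A^{(d)},\bar B^{(d)})$ is obtained by replacing every $\star$ with a $d\times d$ block of $\star$-entries and every $0$ with a zero block.

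The expansion is again a structural pair. It describes the same topology with $d$ states per agent and $d$ channels per actuator.

**Definition 2 (Deficiency).** We set
$$\operatorname{def}_d(\bar A,\bar B)=nd-\text{m-dim}(\bar A^{(d)},\bar B^{(d)}),\qquad \operatorname{def}_\infty=\inf_{d\ge1}\frac{\operatorname{def}_d}{d}.$$

Direct sums of realizations show that $\operatorname{def}_d$ is subadditive in $d$, so the infimum is a limit. The supremum of the stabilizable fraction of the state space is $1-\operatorname{def}_\infty/n$.

All graphs below are finite, simple and nonempty. For a graph $G$, we write $\operatorname{def}_d(G)$ and $\operatorname{def}_\infty(G)$ when $\bar A$ is the adjacency pattern of $G$ and $\bar B=0$. We denote by $\alpha(G)$ the largest size of an independent set, and by $G^{(d)}$ the graph of $\bar A^{(d)}$.

**Remark 1.** For each given $d$, the number $\operatorname{def}_d$ is computable by Tarski's decision procedure [19]. Whether $\operatorname{def}_d=0$ can be decided in polynomial time by [1, Theorem 1], and the answer does not depend on $d$.

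### A. Analysis of the Stabilizable Dimension

**Problem 1.** Given $(\bar A,\bar B)$, compute or approximate $\operatorname{def}_\infty(\bar A,\bar B)$.

For a graph $G$, the upper bound on m-dim in [1, Theorem 2] reads $\operatorname{def}_d(G)\ge d\,\alpha(G)$.

**Problem 2.** Given $G$, decide whether $\operatorname{def}_d(G)=d\,\alpha(G)$ for some $d$.

### B. Optimal Actuator-Attack and Recovery Problems

Let $\bar B(\mathcal J)$ consist of the columns of $\bar B$ indexed by $\mathcal J$.

**Problem 3 (Attack).** Given $(\bar A,\bar B)$ and a budget $b$, find $\mathcal J\subseteq[m]$ with $|\mathcal J|\le b$ that maximizes the *damage*
$$\operatorname{def}_\infty(\bar A,\bar B([m]\setminus\mathcal J))-\operatorname{def}_\infty(\bar A,\bar B).$$

**Problem 4 (Recovery).** Given also a pattern $\bar B_{\rm can}$ of candidate actuators, find $\mathcal J$ with $|\mathcal J|\le b$ that maximizes the *gain*
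$$\operatorname{def}_\infty(\bar A,\bar B)-\operatorname{def}_\infty(\bar A,[\bar B,\bar B_{\rm can}(\mathcal J)]).$$

## III. Preliminaries

### A. Structural System Theory and Inertia

We identify symmetric matrices with quadratic forms, and write $\nu(M)$ for the number of nonnegative eigenvalues of $M$. The following standard facts are used throughout.

- If $M\preceq M'$, then $\nu(M)\le\nu(M')$.
- If $S$ has codimension $c$, then $\nu(M)-c\le\nu(M|_S)\le\nu(M)$.
- A perturbation of rank $c$ changes $\nu$ by at most $c$.
- A sufficiently small perturbation does not increase $\nu$.

Without inputs, the stabilizable subspace is spanned by the eigenvectors with negative eigenvalues. Hence $\operatorname{def}_d(G)$ is the minimum of $\nu(A)$ over the realizations of $G^{(d)}$.

**Lemma 1 ([1, Theorems 1 and 2]).**

1. If all states are input-reachable and can be covered by vertex-disjoint cycles, with an edge counted as a cycle of length two, then the pair has a stabilizable realization.
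2. Every graph satisfies $\operatorname{def}_d(G)\ge d\,\alpha(G)$.

**Lemma 2 ([20]).** Let $M$ be symmetric and let $N$ have full row rank $c$. Then
$$\begin{bmatrix}M&N^\top\\ N&0\end{bmatrix}\quad\text{is congruent to}\quad M|_{\ker N}\oplus I_c\oplus(-I_c).$$

The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. A matrix is *$(\delta,\rho)$-small* if it is the sum of a matrix of norm at most $\delta$ and a matrix of rank at most $\rho$. At most $\rho$ of its singular values then exceed $\delta$.

### B. Quantum Colorings

Let $\Gamma=(X,\mathcal E)$ be a graph. A *strategy of dimension $D$* assigns to each $x\in X$ three orthogonal projections $P^x_a$ on $\mathbb C^D$, $a\in\mathbb Z_3$, with $\sum_aP^x_a=I$. Its *error* is
$$\max_{xy\in\mathcal E}\ \frac1D\sum_{a}\operatorname{tr}(P^x_aP^y_a).$$
A strategy with error zero is a *quantum 3-coloring*. Equivalently, $P^x_aP^y_a=0$ for all $xy\in\mathcal E$ and all $a$.

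**Lemma 3 ([12], [14], [15]).** There is an algorithm that maps a Turing machine $\mathcal M$ to a graph $\Gamma$ and a rational $\eta>0$ with the following properties.

1. If $\mathcal M$ halts, then $\Gamma$ has a quantum 3-coloring of finite dimension.
2. Otherwise, every finite-dimensional strategy for $\Gamma$ has error at least $\eta$.

Indeed, [12] gives a synchronous game that has a perfect finite-dimensional synchronous strategy in the first case, and value at most $1/2$ in the second. Harris's reduction to 3-coloring preserves perfect finite-dimensional strategies, and [15, Theorem 5.13] supplies $\eta$. Adding isolated vertices, we always assume $|X|\ge3$.

## IV. Analysis of the Stabilizable Dimension

Section IV-A associates a network with $\Gamma$. Section IV-B uses it to address Problems 1 and 2.

### A. A Network That Tests for Quantum Colorings

Let $\mathcal I=X\times\mathbb Z_3$. We say that $(x,a)$ and $(y,b)$ *conflict* if either $x=y$ and $a\ne b$, or $xy\in\mathcal E$ and $a=b$.

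Let $q=3^h\ge9$, and consider the points and lines of the affine space $\mathbb F_3^h$. Each line has three points, and any two points lie on exactly one line. Each point lies on $(q-1)/2$ lines, and there are $t=q(q-1)/6$ lines. A *flag* is a pair $(u,\ell)$ with $u\in\ell$.

**Definition 3.** The graph $G(\Gamma,q)$ has the following vertices:

- a *hub* $H_u$ of three vertices for each point $u$;
- a *connector* $Z_{u\ell}$ of three vertices for each flag;
- a *layer* $L_{u\ell}$, which is a copy of $\mathcal I$, for each flag.

Every vertex of $Z_{u\ell}$ is adjacent to every vertex of $H_u\cup L_{u\ell}$. Two distinct vertices of $L_\ell=\bigcup_{u\in\ell}L_{u\ell}$ are adjacent if and only if the elements of $\mathcal I$ that they copy do not conflict. There are no other edges. We put $k_0=3(3t+1)$.

**Lemma 4.** The graph $G(\Gamma,q)$ is connected, has an independent set of size $k_0$, and has a vertex partition into edges and triangles.

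A quantum coloring yields optimal weights.

**Lemma 5.** If $\Gamma$ has a quantum 3-coloring of finite dimension, then $\operatorname{def}_d(G(\Gamma,q))=k_0d$ for some $d$.

The main technical result is a converse that is uniform in $d$ and in $\Gamma$.

**Lemma 6.** Let $0<\delta\le1/2$ and $q\ge1+6/\delta^2$. If $\operatorname{def}_d(G(\Gamma,q))\le(k_0+\delta)d$, then $\Gamma$ has a strategy of dimension $3d$ with error less than $10^4\delta$.

The mechanism is as follows. Eliminating the layers of a line couples its three hubs, and adds to each a destabilizing self-weight. This self-weight bounds how far the couplings are from respecting the conflicts. A hub must tolerate the sum of the self-weights from all its lines, so on some line they are relatively small. The product of the three couplings of that line defines one inner product in which all conflicting subspaces are nearly orthogonal.

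### B. Undecidability

We amplify the gap and reduce the degree by two operations that are classical for the independence number [21], [22].

The *lexicographic product* $G_1[G_2]$ replaces each vertex of $G_1$ by a copy of $G_2$, and each edge by all edges between the two copies. To *split* a vertex $v$, we replace it by a path $v',z,v''$ and attach each former neighbor of $v$ to exactly one of $v'$ and $v''$.

**Lemma 7.**

1. $\operatorname{def}_{dd'}(G_1[G_2])\le\operatorname{def}_d(G_1)\operatorname{def}_{d'}(G_2)$.
2. $\operatorname{def}_\infty(G_1[G_2])\ge\operatorname{def}_\infty(G_1)\operatorname{def}_\infty(G_2)$.
3. Splitting a vertex increases $\operatorname{def}_d$ by exactly $d$, and increases $\alpha$ by at least one.

These lemmas give the main theorem.

**Theorem 1.** There is an algorithm that, given a Turing machine $\mathcal M$ and an integer $\gamma\ge2$, outputs a connected graph $G$ and a positive integer $k\le\alpha(G)$ such that:

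1. if $\mathcal M$ halts, then $\operatorname{def}_d(G)=kd$ for some $d$, and $\operatorname{def}_\infty(G)=k$;
2. if $\mathcal M$ does not halt, then $\operatorname{def}_d(G)\ge\gamma kd$ for every $d$.

Moreover, $G$ has a vertex partition into edges and triangles.

The same construction shows that Problems 1 and 2 have no algorithmic solution.

**Theorem 2.** Let $n$ denote the number of vertices of $G$. Let $f,g$ be computable positive integer functions with $f(n)=n^{o(1)}$ and $g(n)=o(n)$.

1. No algorithm approximates $\operatorname{def}_\infty(G)$ within a factor $f(n)$ on all connected graphs.
2. No algorithm approximates $\operatorname{def}_\infty(G)$ within an additive error $g(n)$ on all graphs of maximum degree three.
3. Problem 2 is undecidable for connected graphs of maximum degree three. On its positive instances in this class, the least suitable $d$ is not bounded by any computable function of $n$.

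Since $\operatorname{def}_d(G)=\operatorname{def}_1(G^{(d)})$, there is a consequence for scalar agents too.

**Corollary 1.** Let $\psi$ be a computable graph invariant with $\psi(G^{(d)})=d\,\psi(G)$ for all $G$ and $d$. Then $\psi$ does not approximate $\operatorname{def}_1$ within a constant factor on all graphs.

For the independence number and the Lovász number, this was shown by explicit examples in [8].

**Remark 2.** Matrix-weighted networks are often required to have a symmetric matrix on each link. Parts 2 and 3 of Theorem 2 remain true under this requirement, as shown at the end of the proof of Theorem 2.

## V. Optimal Actuator-Attack and Recovery Problems

One might hope to choose good actuators without evaluating the objective. This is impossible even for a choice between two.

**Theorem 3.** Fix $c>0$. No algorithm for Problem 3 always returns a feasible set whose damage is at least $c$ times the optimum. The same holds for the gain in Problem 4. Both statements hold with budget one and two actuators (respectively, two candidates), each attached to a single agent.

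**Remark 3.** Theorem 3 concerns the change that a decision causes, for unrestricted $d$. It does not conflict with the greedy guarantee of [1], which is for a fixed pair and uses exact evaluations of m-dim.

## VI. Illustrative Examples

### A. Maximum Dimension of the Stabilizable Subspace

Let $\Gamma$ be the triangle on $X=\mathbb Z_3$, and let $q=9$. There are 12 lines and 36 flags. Thus $G(\Gamma,9)$ has $27+108+324=459$ agents, and $k_0=111$.

The standard basis vectors $V_{(x,a)}=e_{x+a}$ of $\mathbb R^3$ are orthogonal for conflicting indices. Formula (1) of the Appendix therefore gives a realization with $d=1$ and exactly $111$ nonnegative eigenvalues. The maximum stabilizable dimension is $348$.

### B. Optimal Recovery Problem

Add a disjoint path on $444$ agents, and place one candidate actuator in each component. The gain is $222$ for the path and $111$ for $G(\Gamma,9)$, so with budget one the path should be actuated. The proof of Theorem 3 makes the same comparison with the network of Theorem 1.

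## VII. Conclusion

The topology of an undirected network determines its best stabilizable fraction over all agent dimensions, but no algorithm computes that fraction. The obstruction lies in the input-unreachable agents without self-loops, and it persists at maximum degree three. It also prevents approximately optimal attack and recovery when the agent dimension is unrestricted.

Theorem 2 excludes every computable error bound on the stabilizable fraction that tends to zero with $n$. We do not know whether some fixed positive error is also unattainable. The case of planar networks is open as well.

## Appendix

**Proof of Lemma 4.** Each connector joins its hub to its layer. The layers of a line are joined through copies of the same element of $\mathcal I$, and any two points share a line. Hence the graph is connected.

Fix a point $u_0$ and $x_0\in X$. Take $H_{u_0}$, the copy of $\{x_0\}\times\mathbb Z_3$ in each layer $L_{u_0\ell}$, and all $Z_{u\ell}$ with $u\neq u_0$. These $3+9t$ vertices are independent.

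For the partition, match each hub with one of its connectors. On each line $\ell$, choose distinct elements $x_u\in X$ for $u\in\ell$. Match each unused $Z_{u\ell}$ with the copy of $\{x_u\}\times\mathbb Z_3$ in $L_{u\ell}$. For each $i\in\mathcal I$, two or three copies of $i$ remain in $L_\ell$, and they form an edge or a triangle. ∎

**Proof of Lemma 5.** Regard the projections $P^x_a$ as real projections on $\mathbb R^{2D}$. Put $d=2D$ and $K=3d$. The projection $P^x_a\oplus P^x_{a+1}\oplus P^x_{a+2}$ on $\mathbb R^K$ has rank $d$. For $i=(x,a)$, let $V_i:\mathbb R^d\to\mathbb R^K$ be an isometry onto its range. Then $V_i^\top V_j=0$ whenever $i$ and $j$ conflict, and the block row $V=[V_i]_{i\in\mathcal I}$ has rank $K$.

Denote the states of $H_u$, $Z_{u\ell}$ and $L_{u\ell}$ by $s_u$, $w_{u\ell}$ and $z_{u\ell}$. Let $A$ be the matrix of the form
$$\sum_{(u,\ell)}\Big[2w_{u\ell}^\top(Vz_{u\ell}-s_u)+\tfrac1q\big(\|Vz_{u\ell}\|^2-\|z_{u\ell}\|^2\big)\Big]+\sum_\ell\sum_{\substack{u,v\in\ell\\u\ne v}}(Vz_{u\ell})^\top Vz_{v\ell},\tag{1}$$
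where the last sum is over ordered pairs. The diagonal blocks vanish because $V_i^\top V_i=I$. The blocks of conflicting pairs vanish too, so $A$ is a realization.

The $3tK$ constraints $Vz_{u\ell}=s_u$ are linearly independent. On their solution space, (1) equals
$$\Big\|\sum_us_u\Big\|^2-\frac{q+1}{2q}\sum_u\|s_u\|^2-\frac1q\sum_{(u,\ell)}\|z_{u\ell}\|^2 .$$
This is negative definite on the subspace $\sum_us_u=0$, which has codimension $K$. By Lemma 2, $\nu(A)\le3tK+K=k_0d$. Lemmas 1 and 4 give the reverse inequality for every realization. ∎

The proof of Lemma 6 uses the following perturbation result. No upper bound on the norms of the couplings is assumed.

**Lemma 8.** Let $0<\delta\le1/2$ and $\rho\ge0$. Let $C_{uv}=C_{vu}^\top$ be $K\times K$ matrices such that
$$\hat T=\begin{bmatrix}I&C_{12}&C_{13}\\C_{21}&I&C_{23}\\C_{31}&C_{32}&I\end{bmatrix}$$
satisfies $\nu(\hat T)\le K+\rho$. Call a matrix *admissible* if it equals $C'_{12}(C'_{32})^{-1}C'_{31}$, where $C'_{32}$ is invertible and each $C'_{uv}-C_{uv}$ is $(\delta,\rho)$-small. Then there is $\Lambda\succ0$ such that
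$$\Lambda(Y'+Y''^\top)\Lambda-I$$
is $(14\delta,18\rho)$-small for all admissible $Y'$ and $Y''$.

**Proof.** The lower right $2K\times2K$ submatrix of $\hat T$ has eigenvalues $1\pm\sigma_j$, where $\sigma_j$ are the singular values of $C_{32}$. So at most $\rho$ of the $\sigma_j$ are at most one. Raise these singular values to one, and keep the notation. Now
$$\|C_{32}^{-1}\|\le1,\qquad \nu(\hat T)\le K+3\rho,$$
and the differences $C'_{uv}-C_{uv}$ are $(\delta,2\rho)$-small. Put
$$F_2=C_{32}^{-1}C_{31},\qquad F_3=C_{23}^{-1}C_{21},\qquad Y=C_{12}F_2=F_3^\top C_{31}.$$

Replace the third diagonal block of $\hat T$ by zero, which does not increase $\nu$. Apply Lemma 2 with $N=[C_{31},C_{32}]$, whose kernel consists of the vectors $(s,-F_2s)$. Do the same with the second diagonal block in place of the third. We obtain
$$\nu\big(I+F_j^\top F_j-Y-Y^\top\big)\le3\rho,\qquad j=2,3 .$$
Let $W$ be the sum of $Y+Y^\top$ and the positive parts of these two matrices. Then $W\succeq I+F_j^\top F_j$ for $j=2,3$. With $\Lambda=W^{-1/2}$, it follows that
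$$\|\Lambda\|,\ \|F_2\Lambda\|,\ \|F_3\Lambda\|\le1,\qquad\operatorname{rank}\big(\Lambda(Y+Y^\top)\Lambda-I\big)\le6\rho.\tag{2}$$

Let $Y'$ be admissible. Choose $E_{uv}$ with $\|E_{uv}\|\le\delta$ and $\operatorname{rank}(C'_{uv}-C_{uv}-E_{uv})\le2\rho$. The matrix $C_{32}+E_{32}$ has an inverse of norm at most $2$. Set
$$F=(C_{32}+E_{32})^{-1}(C_{31}+E_{31}).$$
Replacing the three factors of $Y'$ one at a time shows that $Y'-(C_{12}+E_{12})F$ has rank at most $6\rho$. From
$$F-F_2=(C_{32}+E_{32})^{-1}(E_{31}-E_{32}F_2)$$
and (2), we get $\|F\Lambda\|\le1+4\delta\le3$. Since $C_{12}=F_3^\top C_{32}$, we also have
$$(C_{12}+E_{12})F-Y=E_{12}F+F_3^\top E_{31}-F_3^\top E_{32}F .$$
After multiplication by $\Lambda$ on both sides, the three terms have norms at most $3\delta$, $\delta$ and $3\delta$. Thus $\Lambda(Y'-Y)\Lambda$ is $(7\delta,6\rho)$-small. The same holds for $Y''$, and the rank bound in (2) completes the proof. ∎

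**Proof of Lemma 6.** Put $K=3d$ and $r=\delta d$. We name the states as in the proof of Lemma 5.

*Step 1: General position.* Take a realization with $\nu\le(3t+1)K+r$. Enlarge the pattern by allowing a diagonal block at each layer vertex, and put a small positive multiple of the identity in each such block. This does not increase $\nu$. So the matrices of the enlarged pattern that obey this bound on $\nu$, and have positive definite diagonal blocks at all layer vertices, form a nonempty open set.

Choose $M$ in this set so that the following matrices are all invertible:

(a) the block between $Z_{u\ell}$ and $H_u$;

(b) the block between $Z_{u\ell}$ and the copy of $\{x\}\times\mathbb Z_3$ in $L_{u\ell}$, for each $x$;

(c) the block between any two distinct copies of the same $i\in\mathcal I$ in $L_\ell$;

(d) the principal submatrix on $L_\ell\cup\bigcup_{u\in\ell}Z_{u\ell}$.

This is possible because each determinant is a nonzero polynomial. In (a)–(c) the block is free. For (d), take the identity on $L_\ell$ and a border of full row rank.

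By (a), after a change of coordinates in each connector, $M$ is the form
$$\sum_\ell z_\ell^\top M_\ell z_\ell+\sum_{(u,\ell)}2w_{u\ell}^\top(V_{u\ell}z_{u\ell}-s_u),\qquad z_\ell=(z_{u\ell})_{u\in\ell}.$$
By (b), $V_{u\ell}$ has a unique right inverse $J^x_{u\ell}$ whose range is the coordinate space of $\{x\}\times\mathbb Z_3$ in $L_{u\ell}$. We view $J^x_{u\ell}$ as a map into the state space of $L_\ell$. The three vertices of $\{x\}\times\mathbb Z_3$ are pairwise nonadjacent and have positive definite diagonal blocks. Hence
$$(J^x_{u\ell})^\top M_\ell J^x_{u\ell}\succ0.\tag{3}$$

*Step 2: Eliminating the layers.* Let $V_\ell=\bigoplus_{u\in\ell}V_{u\ell}$. By (d) and Lemma 2, $M_\ell$ is nondegenerate on $\ker V_\ell$. The state space of $L_\ell$ is therefore the direct sum of $\ker V_\ell$ and its $M_\ell$-orthogonal complement. The map $V_\ell$ is a bijection from that complement to $\mathbb R^{3K}$. Consequently,
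$$M_\ell=V_\ell^\top\Phi_\ell V_\ell-R_\ell,\tag{4}$$
where $\Phi_\ell$ is symmetric and $-R_\ell$ is the form $M_\ell$ evaluated on the component in $\ker V_\ell$. Put $r_\ell=\nu(M_\ell|_{\ker V_\ell})$. Then $R_\ell=R_\ell^+-R_\ell^-$, with $R_\ell^\pm\succeq0$ and $\operatorname{rank}R_\ell^-=r_\ell$.

Denote the diagonal blocks of $\Phi_\ell$ by $Q_{u\ell}$ and its off-diagonal blocks by $C_{uv}$. The latter notation is unambiguous because $u$ and $v$ determine $\ell$. Let $T$ be the $qK\times qK$ matrix with off-diagonal blocks $C_{uv}$ and diagonal blocks
$$T_u=\sum_{\ell\ni u}Q_{u\ell}.$$

The solutions of the constraints $V_{u\ell}z_{u\ell}=s_u$ are freely parametrized by the $s_u$ and by the components of the $z_\ell$ in $\ker V_\ell$. In these coordinates, the restricted form is $T\oplus\bigoplus_\ell M_\ell|_{\ker V_\ell}$. Lemma 2 gives
$$\nu(T)+\sum_\ell r_\ell\le K+r.\tag{5}$$
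By (3) and (4), for every flag and every $x$,
$$Q_{u\ell}\succ(J^x_{u\ell})^\top R_\ell J^x_{u\ell}.\tag{6}$$

Fix $x_0\in X$ and let $S_u=\bigcap_{\ell\ni u}\ker(R_\ell^-J^{x_0}_{u\ell})$. By (6), every $Q_{u\ell}$ is positive definite on $S_u$, and so is $T_u$. Thus
$$\nu(T)\ge\dim S_u\ge K-\sum_{\ell\ni u}r_\ell .$$
Together with (5), this gives $\sum_{\ell\not\ni u}r_\ell\le r$. Summing over $u$ yields $(q-3)\sum_\ell r_\ell\le qr$. Hence
$$\sum_\ell r_\ell\le2r,\qquad\operatorname{codim}S_u\le2r.\tag{7}$$

*Step 3: Choosing a line.* Give $S_u$ the inner product $T_u$. Relative to it, the forms $Q_{u\ell}$ with $\ell\ni u$ are positive definite, and their traces sum to $\dim S_u\le K$. The sum over all flags is at most $qK$. Therefore, on some line, the three traces have sum at most
$$\frac{qK}{t}=\frac{6K}{q-1}\le\delta^2K .$$
Fix this line $\ell$ and call its points $1,2,3$.

For $u=1,2,3$, at most $\delta K$ eigenvalues of $Q_{u\ell}$ relative to $T_u$ on $S_u$ exceed $\delta$. So there is a subspace $S'_u\subseteq S_u$ on which $Q_{u\ell}\preceq\delta T_u$, with codimension in $\mathbb R^K$ at most $2r+\delta K\le2\delta K$.

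Change coordinates in these three hubs so that $T_u$ agrees with the Euclidean form on $S'_u$. Form $\hat T$ from the blocks $C_{uv}$ as in Lemma 8. It agrees with $T$ on $S'_1\oplus S'_2\oplus S'_3$, so (5) gives
$$\nu(\hat T)\le K+r+6\delta K\le K+7\delta K.\tag{8}$$

*Step 4: The couplings nearly respect the conflicts.* For distinct $u,v\in\{1,2,3\}$ and any $x,y\in X$, define
$$C^{xy}_{uv}=(J^x_{u\ell})^\top M_\ell J^y_{v\ell}=C_{uv}-(J^x_{u\ell})^\top R_\ell J^y_{v\ell}.$$
Let $S^x_u=S'_u\cap\ker(R^-_\ell J^x_{u\ell})$. By (7), it has codimension at most $3\delta K$. For $s\in S^x_u$, inequality (6) gives
$$\|(R_\ell^+)^{1/2}J^x_{u\ell}s\|^2\le s^\top Q_{u\ell}s\le\delta\|s\|^2 .$$
By the Cauchy–Schwarz inequality,
$$|s^\top(C^{xy}_{uv}-C_{uv})s'|\le\delta\|s\|\|s'\|\qquad(s\in S^x_u,\ s'\in S^y_v).$$
Multiplying a matrix on the left and right by the orthogonal projections onto these two subspaces changes it by rank at most $6\delta K$. Therefore
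$$C^{xy}_{uv}-C_{uv}\ \text{ is }(\delta,6\delta K)\text{-small}.\tag{9}$$

Let $U_u^{x,a}$ be the image under $V_{u\ell}$ of the coordinate space of the vertex $(x,a)$. By (b), it has dimension $d$, and $\mathbb R^K=\bigoplus_aU_u^{x,a}$. The zero pattern of $M_\ell$ gives
$$s^\top C^{xy}_{uv}s'=0\quad\text{if }s\in U^{x,a}_u,\ s'\in U^{y,b}_v,\text{ and }(x,a),(y,b)\text{ conflict}.\tag{10}$$
The block of $M_\ell$ between two copies of $\{x\}\times\mathbb Z_3$ is block diagonal, and it is invertible by (c). So $C^{xx}_{uv}$ is invertible.

*Step 5: A common inner product.* Define
$$Y^{xy}=C^{xx}_{12}(C^{xx}_{32})^{-1}C^{xy}_{31}.$$
By (10) and a dimension count, $C^{xx}_{21}U_1^{x,a}$ and $C^{xx}_{23}U_3^{x,a}$ both equal the orthogonal complement of $\bigoplus_{b\ne a}U_2^{x,b}$. Hence, for $s\in U_1^{x,a}$, the vector $\tilde s=(C^{xx}_{23})^{-1}C^{xx}_{21}s$ lies in $U_3^{x,a}$.

Suppose that $i=(x,a)$ and $j=(y,b)$ conflict. For $s\in U_1^i$ and $s'\in U_1^j$, equation (10) gives
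$$s^\top Y^{xy}s'=\tilde s^\top C^{xy}_{31}s'=0 .$$
Exchanging $i$ and $j$, we conclude that the bilinear form $Y^{xy}+(Y^{yx})^\top$ vanishes on $U_1^i\times U_1^j$.

By (8) and (9), Lemma 8 applies with $\rho=7\delta K$, and every $Y^{xy}$ is admissible. Let $\Lambda$ be the matrix it provides, which does not depend on $x$ or $y$. For each $i\in\mathcal I$, let $O_i:\mathbb R^d\to\mathbb R^K$ be an isometry onto $\Lambda^{-1}U_1^i$. For conflicting $i$ and $j$,
$$O_i^\top O_j=-O_i^\top\Big(\Lambda\big(Y^{xy}+(Y^{yx})^\top\big)\Lambda-I\Big)O_j .$$
This $d\times d$ matrix has norm at most one and is $(14\delta,126\delta K)$-small. Thus
$$\|O_i^\top O_j\|_F^2\le126\delta K+196\delta^2d\le\theta:=160\,\delta K.\tag{11}$$

*Step 6: Rounding.* By (11), the square matrix $O_x=[O_{x,0},O_{x,1},O_{x,2}]$ satisfies $\|O_x^\top O_x-I\|_F^2\le6\theta$. Let $\hat O_x=[\hat O_{x,0},\hat O_{x,1},\hat O_{x,2}]$ be an orthogonal polar factor of $O_x$. Since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$, we have $\|O_x-\hat O_x\|_F\le\sqrt{6\theta}$.

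The projections $P^x_a=\hat O_{x,a}\hat O_{x,a}^\top$ form a strategy of dimension $K$. For $xy\in\mathcal E$, the triangle inequality and (11) give
$$\Big(\sum_a\operatorname{tr}(P^x_aP^y_a)\Big)^{1/2}=\Big(\sum_a\|\hat O_{x,a}^\top\hat O_{y,a}\|_F^2\Big)^{1/2}\le\sqrt{3\theta}+2\sqrt{6\theta}.$$
The error is therefore at most $44\theta/K<10^4\delta$. ∎

**Proof of Lemma 7.** *Part 1.* Let $A_1,A_2$ be optimal realizations for $G_1,G_2$ in dimensions $d,d'$. By the spectral theorem, $A_j=L_j-N_j$ with $N_j\succ0$, $L_j\succeq0$ and $\operatorname{rank}L_j=\nu(A_j)$. After reordering coordinates,
$$A_1\otimes L_2+\varepsilon I\otimes A_2=L_1\otimes L_2-\big[(N_1-\varepsilon I)\otimes L_2+\varepsilon I\otimes N_2\big]$$
is a realization for $G_1[G_2]$ in dimension $dd'$. For small $\varepsilon>0$, the bracket is positive definite. So this realization has at most $\nu(A_1)\nu(A_2)$ nonnegative eigenvalues.

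*Part 2.* Let $A$ be a realization for $G_1[G_2]$ in dimension $d$, and put $e=\operatorname{def}_d(G_2)\ge1$. In the state space of each copy of $G_2$, choose an $e$-dimensional subspace on which $A$ is positive semidefinite. Restrict $A$ to their direct sum, and then replace the diagonal blocks by zero. Neither operation increases $\nu$. The result is a realization for $G_1$ in dimension $e$. Hence
$$\nu(A)\ge e\operatorname{def}_\infty(G_1)\ge d\operatorname{def}_\infty(G_2)\operatorname{def}_\infty(G_1).$$

*Part 3.* Perturb an optimal realization for the split graph so that both blocks at $z$ are invertible. By Lemma 2, its value of $\nu$ is $d$ plus that of its restriction to a subspace $x_{v''}=Fx_{v'}$. Since $v'$ and $v''$ are nonadjacent, this restriction is a realization for the original graph. Conversely, every realization for the original graph arises in this way with $F=I$.

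Finally, an independent set can be enlarged by replacing $v$ with $v',v''$ if it contains $v$, and by adding $z$ otherwise. ∎

**Proof of Theorem 1.** Compute $\Gamma$ and $\eta$ by Lemma 3. Put $\delta=10^{-4}\min\{\eta,1\}$, and let $q$ be the least power of three with $q\ge1+6/\delta^2$. Let $G_1=G(\Gamma,q)$. By Lemmas 5 and 6,
$$\begin{aligned}\mathcal M\text{ halts}&\ \Longrightarrow\ \operatorname{def}_d(G_1)=k_0d\ \text{ for some }d,\\ \mathcal M\text{ does not halt}&\ \Longrightarrow\ \operatorname{def}_\infty(G_1)\ge k_0+\delta.\end{aligned}\tag{12}$$

Define $G_{p+1}=G_1[G_p]$. By Lemma 4 and induction, $G_p$ is connected, has an independent set of size $k_0^p$, and has a vertex partition into edges and triangles.

If $\mathcal M$ halts, Lemmas 1 and 7 give $\operatorname{def}_{d^p}(G_p)=k_0^pd^p$ and $\operatorname{def}_\infty(G_p)=k_0^p$. Otherwise, Lemma 7 gives $\operatorname{def}_\infty(G_p)\ge(k_0+\delta)^p$. Choose $p$ with $(1+\delta/k_0)^p\ge\gamma$, and output $G_p$ and $k=k_0^p$. ∎

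**Proof of Theorem 2.** We keep the notation of the preceding proof, and show that each algorithm would decide the halting problem.

*Part 1.* Let $G_1$ have $n_1$ vertices. Since $\log f(n_1^p)=o(p)$, a search finds $p$ with
$$f(n_1^p)^2<(1+\delta/k_0)^p .$$
An estimate of $\operatorname{def}_\infty(G_p)$ within a factor $f(n_1^p)$ is then at most $f(n_1^p)k_0^p$ if and only if $\mathcal M$ halts.

*Part 2.* Starting from $G_1$, repeatedly split a vertex of degree at least four, giving two of its neighbors to $v'$. This ends in a connected graph $G'$ of maximum degree three. Let $n'$ be its order, and let $k'$ be $k_0$ plus the number of splits. By Lemma 7, $\alpha(G')\ge k'$, and (12) holds with $G',k'$ in place of $G_1,k_0$.

The deficiency is additive over components. Find $p$ with $2g(pn')<p\delta$. An estimate within $g(pn')$ for the disjoint union of $p$ copies of $G'$ separates the two cases.

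*Part 3.* By (12) and Lemma 1, $\mathcal M$ halts if and only if $\alpha(G')=k'$ and $G'$ is a positive instance of Problem 2. Since $\alpha(G')$ is computable, Problem 2 is undecidable. A computable bound on the least suitable $d$ would make it decidable by Remark 1.

*Symmetric link weights.* Replace every edge $ij$ of $G'$ by a path $i,z,i',j$. Each replacement is a split, so the arguments above apply to the new graph. Every real square matrix is a product of two real symmetric matrices [23]. Given a realization for $G'$, write $A_{ij}=S_1S_2$ in this way, and put the weights $-S_1$, $I$, $S_2$ on the three edges of the path. Eliminating $z$ by Lemma 2 imposes $x_{i'}=S_1x_i$ and restores $A_{ij}$. Thus the deficiency of the new graph is attained with symmetric link weights, which proves Remark 2. ∎

**Proof of Corollary 1.** Suppose that $\psi/\gamma\le\operatorname{def}_1\le\gamma\psi$ on all graphs. Apply this to $G^{(d)}$, divide by $d$, and take the infimum. We obtain $\psi(G)/\gamma\le\operatorname{def}_\infty(G)\le\gamma\psi(G)$, which contradicts part 1 of Theorem 2. ∎

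**Proof of Theorem 3.** Choose an integer $\gamma\ge2$ with $\gamma>1/c$. Obtain $G$ and $k$ from Theorem 1 with gap $\gamma^2$. Let $G^*$ be a path on $2\gamma k$ vertices. Its perfect matching and Lemma 1 give $\operatorname{def}_d(G^*)=\gamma kd$.

Take the disjoint union of $G$ and $G^*$. Attach actuator 1 to a vertex of $G$ and actuator 2 to a vertex of $G^*$. In Problem 3 both actuators are present, and in Problem 4 both are candidates.

Every expansion of either component is connected and is covered by disjoint cycles. By Lemma 1, an actuated component has deficiency zero. So the damage or gain is $\operatorname{def}_\infty(G)$ for actuator 1, is $\gamma k$ for actuator 2, and is zero for the empty set.

If $\mathcal M$ halts, then $\operatorname{def}_\infty(G)=k$, and only actuator 2 achieves $c$ times the optimum. Otherwise $\operatorname{def}_\infty(G)\ge\gamma^2k$, and only actuator 1 does. The returned set would therefore decide whether $\mathcal M$ halts. ∎
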